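\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{amssymb, amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Horn-ICE Decision Tree Learning in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Horn-ICE learner of D'Souza et al.\ builds a decision tree consistent with $h$ Horn constraints over $n$ data points in time $\Oh(hn^3)$. It keeps the tree small by testing at each node whether the node can become a leaf, and these tests take quadratic time even with an incremental Horn solver. We give a learner that runs in time $\Oh(\eps^{-1}L\log^2 n)$, apart from attribute selection, where $L$ is the length of the sample. Its tree is always consistent. With probability $0.99$, at most an $\eps$ fraction of the internal nodes can be removed by pruning, even if all leaves may be relabelled. The main tool is a Horn solver that abandons each test after a random number of steps. We show that the trade-off between time and $\eps$ is optimal up to subpolynomial factors under the Strong Exponential Time Hypothesis, and that a deterministic learner with this guarantee and a running time of $\Oh(L^{2-\eta})$ would imply circuit lower bounds for NP.
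\end{abstract}

\section{Introduction}
\label{sec:intro}

In black-box invariant synthesis, a Learner proposes annotations for a program and a Teacher refutes them with concrete program configurations. For recursive and concurrent programs, a refutation is a Horn constraint $d_1\wedge\dots\wedge d_k\to d$ over such configurations. In every round, the Learner has to find a small formula that satisfies all constraints received so far.

D'Souza, Ezudheen, Garg, Madhusudan and Neider~\cite{source} solve this problem with decision trees. Their main theorem states that for $n$ separable data points and $h$ satisfiable constraints, their learner returns a consistent tree in time $\Oh(hn^3)$. The theorem holds for any heuristic that selects nodes and splitting attributes, and the cost of the heuristic is not counted.

Consistency by itself is cheap: one can label the points by the least model of the constraints and run a classical tree learner. But this treats every point that is not known to be reachable as negative, and it can produce large trees on trivial samples. The purpose of the work done in~\cite{source} is to \emph{stop early}. A node is split only after a Horn solver has determined that it cannot become a leaf. There can be $\Theta(n)$ such tests, and each one that fails may traverse the whole sample before it is undone. So even with an incremental solver, the learner takes quadratic time.

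In this paper we remove the quadratic cost while proving that the learner stops early almost everywhere. Call an internal node of a tree \emph{redundant} if it can be removed by replacing subtrees with leaves and relabelling all leaves, in such a way that the result is consistent. Call the tree \emph{$\eps$-irreducible} if at most an $\eps$ fraction of its internal nodes is redundant. Let $L$ be $n$ plus the total size of the constraints. Then $L=\Oh(hn)$ in general, and $L=\Oh(n+h)$ if the number of premises per constraint is bounded, as it is for any fixed program.

Our contributions are as follows.
\begin{enumerate}
\item A learner that, for any selection heuristic, always returns a consistent tree in time
\[ \Oh\bigl(\eps^{-1}L\log^2 n\,\log(2/\delta)\bigr), \]
not counting the heuristic. The tree is $\eps$-irreducible with probability at least $1-\delta$ (Theorem~\ref{thm:main}). For bounded width, $h=\Theta(n)$ and constant $\eps,\delta$, the time is $\Oh(n\log^2n)$, against $\Oh(n^4)$ in~\cite{source} and $\Oh(n^2)$ with linear-time tests. The size guarantee is new as well: a learner that labels leaves as it goes can return $\Omega(n)$ internal nodes of which all but two are redundant.
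\item A Horn solver that answers an adaptive sequence of requests to add constraints in near-linear total time. It never accepts an infeasible request, and wrongly rejects only a small fraction of the requests (Theorem~\ref{thm:solver}).
\item An implementation of gain-based attribute selection over $m$ predicates in total time $\Oh(mL\log n)$, which gives a bound for the whole learner (Theorem~\ref{thm:total}).
\item Conditional lower bounds showing that the factor $1/\eps$ and the use of randomness are hard to avoid, and that the smallest pruning of a tree cannot be approximated within a constant factor (Theorem~\ref{thm:lower}).
\end{enumerate}

Our learner does not reproduce the tree of~\cite{source}. In particular, its heuristic is told all points that are forced to be true, but only some of those that are forced to be false. The lower bounds show that some such difference is needed for subquadratic time. Irreducibility measures where the tree stops growing, and says nothing about the quality of the chosen splits. We report no experiments.

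Section~\ref{sec:overview} explains the two ideas behind the learner. Section~\ref{sec:learner} presents the learner, Section~\ref{sec:solver} the Horn solver, Section~\ref{sec:selection} the selection heuristics, and Section~\ref{sec:lower} the lower bounds.

\subsection*{Related Work}
Garg et al.\ introduced learning from implication counterexamples~\cite{ice} and adapted Quinlan's algorithm~\cite{quinlan} to it~\cite{icedt}. The extension to Horn constraints is due to D'Souza et al.~\cite{source} and to Champion et al.~\cite{champion}. The closest later work is the journal version~\cite{journal} of~\cite{source}, which uses an incremental solver. Neider and Markgraf~\cite[Theorem~2]{nm} quote its running time as $\Oh(nm+hn^2)$. We take the more favourable figure $\Oh(hn)$, which amounts to one linear-time test per node for constraints of bounded width, as the bound to beat. In~\cite{icedt,source}, equivalence constraints tie together points that no predicate separates. We use the same device to postpone the labelling of leaves.

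The deterministic core of our solver is the forward chaining of Dowling and Gallier~\cite{dg}, whose on-line form was studied by Ausiello and Italiano~\cite{ai}. On-line forward chaining pays for all successful insertions in linear total time, but not for insertions that are retracted. Spending equal effort on every time scale is the idea behind the universal restart strategy of Luby, Sinclair and Zuckerman~\cite{lsz}. They restart one randomized computation until it succeeds. We run each of many deterministic computations once, and bound the number of errors by the work that the successful ones share.

Optimal subtree replacement is polynomial for labelled data; see Harviainen et al.~\cite{hsss}. J\"arvisalo and Korhonen~\cite{jk} proved a conditional quadratic lower bound for finding failed literals in Horn formulas. Our reduction is in the spirit of theirs, and splits the variables of a satisfiability instance into two parts as in Williams~\cite{williams}. The link from derandomization to circuit lower bounds is a theorem of Murray and Williams~\cite{mw}.

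\section{Overview}
\label{sec:overview}

The first idea is to create leaves without labelling them. Consider integer points $a<z<y_1<\dots<y_k$, threshold predicates, and the constraints
\[ z\to\false,\qquad \true\to y_i\ \ (i\text{ odd}),\qquad y_i\to a\ \ (i\text{ even}). \]
Suppose that nodes are visited breadth-first and that each split separates the leftmost point from the others. The root contains $z$ and $y_1$, so it is split, and the Learner arrives at the node $\{a\}$. Both labels are consistent here. If the Learner chooses $\false$, the labels of the $y_i$ must alternate, and the tree ends up with $k+1$ internal nodes. The least model alternates in the same way. Yet two internal nodes suffice, since all points but $z$ can be true. Preferring $\true$ is no remedy, as one sees by reversing all implications and exchanging $\true$ with $\false$.

Our Learner only records that the points in a leaf must receive the \emph{same} label. This is again a Horn condition. In the example it makes $\{a\}$ and $\{z\}$ leaves, finds that $y_1,\dots,y_k$ can be made equal, and computes the labels at the very end. A failed test now shows that the node cannot be a leaf under any labelling of the earlier leaves.

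The second idea concerns the cost of the tests. The work of a successful test is kept, so all successful tests together take at most $W=\Oh(L)$ steps. Only failed tests are expensive, and we would like to abandon long tests and split the node. Splitting is always safe for consistency. However, a long test may be about to succeed, and it may do work that many later tests need.

We therefore give each test a random budget, which is at least $\gamma W$ with probability about $r/\gamma$ for all $r\le\gamma\le1$. The expected budget is only about $rW\log(1/r)$. Consider a test that would succeed after $\gamma W$ steps, where $\gamma>r$. It may be abandoned by mistake. But in expectation it completes $(r/\gamma)\cdot\gamma W=rW$ steps of lasting work, whatever $\gamma$ is. Since only $W$ steps of lasting work exist, we expect at most about $1/r$ mistakes. Taking $r$ to be about $1/(\eps t)$ in the $t$-th test keeps the mistakes to an $\eps$ fraction of the tests, and the budgets add up like a harmonic series.

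\section{Decision Tree Learning with Deferred Labels}
\label{sec:learner}

\subsubsection*{Horn Samples}
Let $X$ be a set of $n\ge2$ data points. A \emph{Horn constraint} has the form $x_1\wedge\dots\wedge x_k\to y$, with \emph{premises} $x_i\in X$, $k\ge0$, and \emph{conclusion} $y\in X\cup\{\false\}$. Its size is $k+1$. We write $\|F\|$ for the total size of a list $F$ of constraints, counting repetitions. We identify a valuation with its set of true points, and call it a \emph{model} of $F$ if it satisfies $F$. A satisfiable $F$ has a least model. A \emph{Horn sample} is a pair $(X,C)$, where $C$ is a list of constraints over $X$, and its \emph{length} is $L=n+\|C\|$. Running times refer to a word RAM.

For $Y=\{y_1,\dots,y_k\}$ with $k\ge2$, let $\Eq(Y)$ be the list $y_1\to y_2,\ \dots,\ y_{k-1}\to y_k,\ y_k\to y_1$. It has size $2|Y|$, and its models are the valuations that are constant on $Y$.

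\subsubsection*{Decision Trees and Prunings}
A \emph{decision tree} $\T$ is a binary tree with base predicates at its internal nodes and truth values at its leaves. We write $|\T|$ for the number of internal nodes and $X_v$ for the set of points that reach node $v$. The tree gives each point the label of its leaf, and it is \emph{consistent} if this valuation is a model of $C$. The set $X$ is \emph{separable} if any two of its points differ on some base predicate.

A \emph{pruning} of $\T$ is obtained by replacing zero or more subtrees with leaves and then labelling all leaves, old and new, arbitrarily.

\begin{definition}
An internal node of $\T$ is \emph{redundant} if there is a consistent pruning of $\T$ that does not have it as an internal node. The tree $\T$ is \emph{$\eps$-irreducible} if it has at most $\eps|\T|$ redundant nodes.
\end{definition}
In particular, every consistent pruning of an $\eps$-irreducible tree $\T$ has at least $(1-\eps)|\T|$ internal nodes.

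\subsubsection*{Selection Rules}
While the tree is being built, each leaf is \emph{open} or \emph{closed}. A \emph{selection rule} provides two operations. \textsc{Select-Node} returns an open leaf. \textsc{Split}$(v)$, for $|X_v|\ge2$, chooses a base predicate that is not constant on $X_v$ and gives $v$ two open children. Such a predicate exists if $X$ is separable. The rule stores the points of each leaf as a list. Its choices may depend on the entire history of the run, including the learner's past coin tosses. Following~\cite{source}, we first leave out the time spent in the rule. We account for it in Section~\ref{sec:selection}.

\subsubsection*{The Learning Algorithm}
Algorithm~\ref{alg:learner} uses the solver of Section~\ref{sec:solver}, which holds a satisfiable list $F$ of constraints, initially $C$. A \emph{request} \textsc{Try}$(D)$ either \emph{accepts} the list $D$ and appends it to $F$, or \emph{rejects} it and leaves $F$ unchanged. The request is \emph{feasible} if $F\cup D$ is satisfiable, and rejecting a feasible request is a \emph{mistake}. The parameters of the solver are a bound $\Lambda$ on $\|F\|+\|D\|$, a bound $q$ on the number of requests, a mistake rate $\theta$, and a failure probability $\delta$.

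The list $\Eq(X_v)$ is never written out in advance. It is generated from the list $X_v$ as the solver reads it, in constant time per symbol.

\begin{algorithm}[t]
\caption{Decision tree learner with deferred labels}\label{alg:learner}
\begin{algorithmic}[1]
\Require A Horn sample $(X,C)$, a selection rule, and $\eps,\delta\in(0,1)$
\State \Call{Init}{$C,\ \Lambda=2L,\ q=n,\ \theta=\eps/3,\ \delta$}
\State Let $\T$ consist of one open leaf that holds $X$
\While{$\T$ has an open leaf}
  \State $v\gets$ \textsc{Select-Node}
  \If{$|X_v|=1$} close $v$
  \ElsIf{\Call{Try}{$\Eq(X_v)$} accepts} close $v$
  \Else\ \Call{Split}{$v$}
  \EndIf
\EndWhile
\State Label each leaf with the value of one of its points in the least model of $F$
\State \Return $\T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $(X,C)$ be a Horn sample of length $L$ with $n$ points, where $X$ is separable and $C$ is satisfiable. For every selection rule and all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:learner} has the following properties.
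\begin{enumerate}
\item[(a)] It always returns a consistent decision tree $\T$.
\item[(b)] With probability at least $1-\delta$, the tree $\T$ is $\eps$-irreducible.
\item[(c)] On every run, the time spent outside the selection rule is $\Oh(\eps^{-1}L\log^2n\,\log(2/\delta))$, and it is also $\Oh(L(|\T|+1))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The leaves always partition $X$ into non-empty sets, and each node is selected once, so the loop terminates. Let $s=|\T|$, and let $j$ be the number of leaves with at least two points. The algorithm makes $s+j\le 2s+1$ requests. Since $n\ge(s+1)+j$, it makes fewer than $n$ requests. When $v$ is tested, $X_v$ and the sets of the closed leaves are pairwise disjoint, so $\|F\|+\|\Eq(X_v)\|\le\|C\|+2n\le2L$. Hence Theorem~\ref{thm:solver} of the next section applies.

(a) The final list $F$ is satisfiable. It consists of $C$ and of $\Eq(X_u)$ for every leaf $u$ with at least two points. Its least model therefore satisfies $C$ and is constant on every leaf, and it is the valuation that $\T$ defines.

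(b) Let $v$ be redundant. Take a consistent pruning $\T'$ in which $v$ is not internal, and let $M'$ be its valuation. The node $v$ lies at or below a leaf of $\T'$, and so does every leaf of $\T$. Thus $M'$ is constant on $X_v$ and on every leaf of $\T$. It follows that $M'$ satisfies $\Eq(X_v)$ and the final list $F$, and hence also the list held when $v$ was tested. So the request at $v$ was feasible. It was rejected, because $v$ is internal in $\T$.

The number of redundant nodes is therefore at most the number of mistakes. With probability at least $1-\delta$, this is at most $(\eps/3)(2s+1)$, which is at most $\eps s$ if $s\ge1$. If $s=0$, there are no redundant nodes.

(c) Outside the solver and the rule, the algorithm takes constant time per node. Both bounds follow from Theorem~\ref{thm:solver}(c), with $\Lambda=2L$, $q=n\le L$, and at most $2s+1$ requests. \qed
\end{proof}

For $\eps\le1/n$ the solver never abandons a feasible request. The learner then needs no randomness and returns a tree without redundant nodes in time $\Oh(L(|\T|+1))$.

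\section{Solving Horn Constraints with Random Budgets}
\label{sec:solver}

The solver is built on forward chaining~\cite{dg,ai}. We spell this procedure out, because we need to count and interrupt its steps. Its state consists of a set $M$ of marked points, a counter for each constraint, and a waiting list for each point.

To \emph{insert} a constraint, we read its conclusion, set its counter to zero, and read its premises one by one. For each unmarked premise $x$, we increment the counter and add the constraint to the waiting list of $x$. If the counter is zero once the constraint has been read, the constraint \emph{fires}. Firing reports a \emph{conflict} if the conclusion is $\false$. If the conclusion is an unmarked point, firing marks it and schedules its waiting list, if non-empty, by pushing a pointer on a stack. Processing an entry of a scheduled list decrements the counter of that constraint, which fires if the counter reaches zero. All scheduled lists are processed before the next constraint is read.

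A \emph{step} reads one symbol or processes one entry, and includes the firing that this may cause. Each step takes constant time. By logging all writes, we can undo any number of steps in time proportional to that number.

Algorithm~\ref{alg:solver} inserts each request under a random step budget. The cutoff in line~\ref{line:cutoff} is unlikely to be reached. It only serves to make the time bound hold on every run.

\begin{algorithm}[t]
\caption{Horn solver with random budgets}\label{alg:solver}
\begin{algorithmic}[1]
\Procedure{Init}{$C,\Lambda,q,\theta,\delta$}
  \State $W\gets2\Lambda$;\quad $K\gets\lceil3\theta^{-1}\ln(4/\delta)\rceil$;\quad $\ell\gets1+\lceil\log_2q\rceil$;\quad $S\gets0$
  \State Insert $C$, starting from the empty state
\EndProcedure
\Procedure{Try}{$D$} \Comment{the $t$-th request}
  \If{$S>3K\ell^2W$} \Return reject \label{line:cutoff}
  \EndIf
  \State Draw a fresh integer $G_t\ge1$ with $\Pr[G_t=j]=2^{-j}$
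  \State $r_t\gets\min\{1,K/t\}$;\quad $b_t\gets\min\{1,2^{G_t}r_t\}$;\quad $S\gets S+\lfloor b_tW\rfloor$
  \State Run the insertion of $D$ for at most $\lfloor b_tW\rfloor$ steps, stopping at a conflict
  \If{the insertion is complete and there was no conflict} \Return accept
  \EndIf
  \State Undo the steps of this insertion and \Return reject
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $C$ consist of a chain $z_1\to z_2\to\dots\to z_k$ and the constraints $a_i\to z_1$ for $1\le i\le k$. Consider the requests $\true\to a_i$. If $C$ also contains $z_k\to\false$, they all fail, and forward chaining without a budget takes $\Theta(k^2)$ steps. If it does not, they are all feasible, but any fixed budget below $k$ rejects every one of them. With random budgets, a single large draw traverses the chain, and each later request then costs a constant number of steps.
\end{example}

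\begin{theorem}
\label{thm:solver}
Let $C$ be a satisfiable list of Horn constraints over $X$, and let $\Lambda\ge\max\{|X|,\|C\|\}$, $q\ge2$ and $\theta,\delta\in(0,1)$. Suppose that Algorithm~\ref{alg:solver} receives at most $q$ requests $D$, each with $\|F\|+\|D\|\le\Lambda$. Each request may depend on all earlier answers and random draws. Then the following hold.
\begin{enumerate}
\item[(a)] Only feasible requests are accepted, and between requests $M$ is the least model of $F$.
\item[(b)] With probability at least $1-\delta$, for all $t$ simultaneously, there are at most $\theta t$ mistakes among the first $t$ requests.
\item[(c)] Initialization and each request take time $\Oh(\Lambda+\log q)$. On every run, the total time is $\Oh(q\log q+\theta^{-1}\Lambda\log^2q\,\log(2/\delta))$.
\end{enumerate}
\end{theorem}

We prepare the proof with three propositions. If the $t$-th request is feasible, its \emph{cost} $c_t$ is the number of steps that its complete insertion would take from the current state. The solver does not know $c_t$, but $c_t$ is determined before $G_t$ is drawn.

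\begin{proposition}
\label{prop:work}
Statement (a) of Theorem~\ref{thm:solver} holds. Every feasible request has cost at most $W$, and the costs of all accepted requests sum to at most $W$.
\end{proposition}

\begin{proof}
Consider inserting a list $F'$ into the empty state. Each symbol is read once. Each occurrence of a premise creates at most one entry, which is processed at most once, because a point is marked at most once. So the insertion takes at most $2\|F'\|$ steps. By induction, every marked point belongs to every model of $F'$, and hence a conflict shows that $F'$ is unsatisfiable. If the insertion ends without a conflict, every constraint whose premises are all marked has fired. Then $M$ is a model, and so it is the least model.

Rejected insertions are undone completely. Thus the initialization, the accepted requests, and the complete insertion of the current request $D$ together form the insertion of one list of size $\|F\|+\|D\|\le\Lambda$ into the empty state. All claims follow. \qed
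\end{proof}

For the analysis, we regard $G_1,\dots,G_q$ as independent variables that are defined whether or not the algorithm uses them.

\begin{proposition}
\label{prop:budget}
For $t\le q$ and $0<\gamma\le1$ we have $\Pr[b_t\ge\gamma]\ge\min\{1,r_t/\gamma\}$. Moreover,
\[ \Pr\Bigl[\,\sum_{t=1}^q b_t>3K\ell^2\Bigr]\le\delta/4 . \]
\end{proposition}

\begin{proof}
If $\gamma\le r_t$, then $b_t\ge\gamma$ always. Otherwise let $j=\lceil\log_2(\gamma/r_t)\rceil\ge1$. Then $G_t\ge j$ implies $b_t\ge\gamma$, and $\Pr[G_t\ge j]=2^{1-j}\ge r_t/\gamma$.

For the second claim, note that $r_t\ge1/q\ge2^{1-\ell}$. Hence
\[ \E[b_t]\le\sum_{j=1}^{\ell-1}2^{-j}\cdot2^jr_t+\Pr[G_t\ge\ell]\le\ell r_t . \]
Also $\sum_t r_t\le K(1+\ln q)\le K\ell$. Since $2^b\le1+b$ on $[0,1]$, independence gives
\[ \E\bigl[2^{\sum_tb_t}\bigr]\le\prod_t(1+\E[b_t])\le e^{K\ell^2}. \]
By Markov's inequality, the probability in question is at most $(e/8)^{K\ell^2}\le e^{-K}\le\delta/4$. \qed
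\end{proof}

Call a request \emph{live} if it is not rejected in line~\ref{line:cutoff}. The next proposition weighs mistakes against lasting work. Put $Z_0=1$ and $Z_t=\zeta_1\cdots\zeta_t$ for $t\le q$, where
\[
\zeta_t=\begin{cases}
2^{-c_t/W}&\text{if request $t$ is accepted;}\\
1+r_t/2&\text{if request $t$ is live, feasible and rejected; and}\\
1&\text{otherwise, or if there is no request $t$.}
\end{cases}
\]

\begin{proposition}
\label{prop:martingale}
With probability at least $1-\delta/2$, we have $Z_t<2/\delta$ for all $t\le q$.
\end{proposition}

\begin{proof}
Condition on the history up to and including the choice of request $t$. We show that the conditional expectation of $\zeta_t$ is at most $1$. This is immediate unless the request is live and feasible. In that case let $\gamma=c_t/W$, which lies in $[0,1]$ by Proposition~\ref{prop:work}. Since $c_t$ is an integer, the request is accepted exactly when $b_t\ge\gamma$. Let $p$ be the probability of this event.

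If $p=1$, then $\zeta_t\le1$. Otherwise $\gamma>r_t$, and Proposition~\ref{prop:budget} gives $p\gamma\ge r_t$, because $G_t$ is independent of the history. Using $2^{-\gamma}\le1-\gamma/2$ on $[0,1]$, we bound the conditional expectation by
\[
p\Bigl(1-\frac\gamma2\Bigr)+(1-p)\Bigl(1+\frac{r_t}2\Bigr)
=1-\frac{p\gamma}2+\frac{(1-p)r_t}2\le1 .
\]
So $(Z_t)$ is a non-negative supermartingale. Stop it when it first reaches $2/\delta$, or else at time $q$. The stopped value has expectation at most $1$, and Markov's inequality gives the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:solver}]
Part (a) is contained in Proposition~\ref{prop:work}.

For (b), Propositions~\ref{prop:budget} and~\ref{prop:martingale} show that with probability at least $1-\delta$, all requests are live and $Z_t<2/\delta$ for all $t$. Assume this, and let $\mu_t$ be the number of mistakes among the first $t$ requests. If $t\le K$, all these requests have budget $W$, so $\mu_t=0$. Let $t>K$. By Proposition~\ref{prop:work}, the factors of $Z_t$ that come from accepted requests have product at least $1/2$. Since $r_1\ge r_2\ge\cdots$, we obtain
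\[ \tfrac12\,(1+r_t/2)^{\mu_t}\le Z_t<2/\delta . \]
For $0\le r\le1$ we have $\ln(1+r/2)\ge r/(2+r)\ge r/3$. Therefore
\[ \mu_t<\frac{3\ln(4/\delta)}{r_t}=\frac{3\ln(4/\delta)}{K}\,t\le\theta t . \]

For (c), initialization takes time $\Oh(\Lambda+\log q)$. At most $\ell$ coin tosses determine $b_t$, since $G_t\ge\ell$ implies $b_t=1$. Apart from this, a request takes time $\Oh(1+\lfloor b_tW\rfloor)$, including the undoing. Each budget is at most $W$, and the cutoff keeps the sum of all budgets at or below $(3K\ell^2+1)W$. \qed
\end{proof}

\section{Node and Attribute Selection}
\label{sec:selection}

Recomputing the statistics of a heuristic at every node takes quadratic time on an unbalanced tree, and so does copying the points to the children. We now show that the usual heuristics can avoid both costs. Assume that there are $m\ge1$ base predicates, each of which can be evaluated on a point in constant time.

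\subsubsection*{Signs of points}
Alongside the solver, we run unit propagation on the accepted list $F$, read as a set of clauses. A point is \emph{positive} or \emph{negative} if unit propagation sets it to true or false, respectively, and \emph{unsigned} otherwise. Since $F$ only grows and remains satisfiable, each point is signed at most once, and the standard implementation with counters takes total time $\Oh(L)$. The positive points are exactly those that are true in all models of $F$. The negative points are false in all models, but other points may be so too.

\subsubsection*{Counting rules}
A \emph{link} is a pair $(x,y)$ formed by an occurrence of a premise $x$ in a constraint of $C$ and the conclusion $y\in X$ of that constraint. There are at most $L$ links. The \emph{profile} of a leaf $v$ and a predicate $\rho$ consists of eight numbers. Six of them count the positive, negative and unsigned points of $X_v$ on each side of $\rho$. The other two count the links within $X_v$ that cross $\rho$ in each direction.

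A \emph{counting rule} visits the nodes breadth-first or depth-first. Among the predicates that are not constant on $X_v$, it chooses one that maximizes a score computed from the profile in constant time. With unit-cost arithmetic, this covers information gain~\cite{quinlan} and the penalized gain of~\cite[Section~5]{source}, evaluated on the signs above.

\begin{theorem}
\label{thm:total}
Let $(X,C)$ be any Horn sample, and fix a counting rule over $m$ base predicates. In total time
\[ \Oh\bigl(mL\log n+\eps^{-1}L\log^2n\,\log(2/\delta)\bigr) \]
one can either report correctly that no consistent tree exists, or use the rule to build a consistent tree, which is $\eps$-irreducible with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Radix sort the points by their predicate values, and replace each class of inseparable points by one representative, in $X$ and in $C$. This takes time $\Oh(mn+L)$. It does not change which trees are consistent, since every tree is constant on every class. If the new constraints are unsatisfiable, no consistent tree exists, and forward chaining detects this. If they are satisfiable and one point remains, a single leaf suffices. Otherwise Theorem~\ref{thm:main} applies, and it remains to bound the time of the rule.

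Each leaf has a record with its list of points and its $m$ profiles. For every predicate, the record also lists the points on either side. All lists are doubly linked, and each point knows its record, its list positions and its links. Choosing a predicate takes time $\Oh(m)$ per split, and a change of sign takes time $\Oh(m)$ per point. These contribute $\Oh(mn)$.

To split $v$, we process the smaller half, as in Hopcroft~\cite{hopcroft}. The larger child inherits the record of $v$. The smaller child gets a new record, and its points, which are available as a list, are moved there in time $\Oh(m)$ each. We then scan the links of the moved points. A link that now joins the two children is subtracted from the $m$ inherited profiles. A link with both ends in the smaller child is transferred, once, to the new profiles. No other link affects the counts. Whenever a point moves, its leaf shrinks by at least half, so it moves at most $\log_2n$ times. All splits together take time $\Oh(mL\log n)$. \qed
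\end{proof}

\section{Lower Bounds}
\label{sec:lower}

A learner that works with every selection rule must in particular handle the rule that follows a given tree. This leads to the \emph{pruning problem}. Its input consists of a satisfiable Horn sample over the points $1,\dots,n$ with at most two premises per constraint, a tree $\T_0$ of threshold predicates with one point in each leaf, and a number $\eps$. The task is to output a consistent $\eps$-irreducible pruning of $\T_0$. Every node holds an interval, so following $\T_0$ takes constant time per node. By Theorem~\ref{thm:main}, the problem can be solved with probability $2/3$ in time $\Oh(\eps^{-1}L\log^2L)$. For $\eps\ge L^{-\alpha}/3$ this is $\Oh(L^{1+\alpha}\log^2L)$.

\begin{theorem}
\label{thm:lower}
Let $0<\eta<\alpha\le1$ be constants.
\begin{enumerate}
\item[(a)] Suppose that a randomized algorithm solves the pruning problem for all $\eps\ge L^{-\alpha}/3$ with probability $2/3$ in time $\Oh(L^{1+\alpha-\eta})$. Then for some $\beta>0$, satisfiability of Boolean circuits with $\nu$ inputs and at most $2^{\beta\nu}$ gates can be decided with bounded error in time $\Oh(2^{(1-\beta)\nu})$. In particular, the randomized Strong Exponential Time Hypothesis fails.
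\item[(b)] Suppose that a deterministic algorithm solves the pruning problem for $\eps=1/10$ in time $\Oh(L^{2-\eta})$. Then for every $c$, some language in NP has no circuits of size $\nu^c$ on inputs of length $\nu$.
\item[(c)] It is NP-hard to find a consistent pruning of $\T_0$ whose size is within any fixed constant factor of the smallest.
\end{enumerate}
\end{theorem}

We use two published results. Murray and Williams~\cite{mw} prove that the conclusion of (b) holds under the following hypothesis: for some $\beta\in(0,1)$, a deterministic algorithm running in time $\Oh(2^{(1-\beta)\nu})$ on circuits with $\nu$ inputs and at most $2^{\beta\nu}$ gates distinguishes the unsatisfiable circuits from those that accept at least a quarter of their inputs. Secondly, minimum hitting set is NP-hard to approximate within any constant factor~\cite{ds}.

All three parts rest on one construction. Let $H$ be a list of Horn constraints over a disjoint union $A\cup B$ with $A\ne\emptyset$, each constraint having one or two premises, and let $w\ge1$. Call $a\in A$ \emph{free} if some model of $H$ contains it. We add a point $p^+$ constrained to be true, a point $p^-$ constrained to be false, and for each $a\in A$ another $w$ points constrained to be true. The resulting sample is satisfiable, because the empty set is a model of $H$.

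The \emph{comb} on trees $S_1,\dots,S_k$ is $S_1$ if $k=1$. Otherwise its left subtree is $S_1$ and its right subtree is the comb on $S_2,\dots,S_k$. The \emph{gadget} of $a$ is the comb on its $w$ true points followed by $a$. Let $\T_0$ be the comb on all gadgets, followed by the points of $B$, then $p^+$, then $p^-$. Numbering the points from left to right turns every split into a threshold test. The outer comb has $N=|A|+|B|+1$ internal nodes, which we call the \emph{spine}, and each gadget has $w$.

\begin{proposition}
\label{prop:gadget}
A consistent pruning of $\T_0$ with valuation $M$ keeps the spine and the whole gadget of every $a\in A\setminus M$. Conversely, for every model $M$ of $H$, some consistent pruning keeps exactly these internal nodes.
\end{proposition}

\begin{proof}
Every spine node contains $p^+$ and $p^-$. Every internal node of the gadget of $a$ contains $a$ and a point that must be true. A node that contains both a true and a false point must stay internal, which proves the first claim. For the second, replace the gadget of each $a\in A\cap M$ by a true leaf. Label the remaining points of $A\cup B$ according to $M$, and the added points as their constraints require. \qed
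\end{proof}

\begin{proposition}
\label{prop:circuit}
Let $\Gamma(x,y)$ be a circuit of fan-in two with at most $g$ gates, where $x\in\{0,1\}^k$, $y\in\{0,1\}^{\nu-k}$, $1\le k\le\nu/2$ and $g\ge\nu$. In time $\Oh(2^{\nu-k}g)$ one can build a sample of length $L$, with $2^{\nu-k}\le L=\Oh(2^{\nu-k}g)$, and a tree $\T_0$ with the following property. Let $f$ be the number of $x$ such that $\Gamma(x,y)=1$ for some $y$. If $f=0$, every consistent pruning of $\T_0$ has size $|\T_0|$. If $\eps<f/2^{k+1}$, every consistent $\eps$-irreducible pruning of $\T_0$ is smaller than $\T_0$.
\end{proposition}

\begin{proof}
Build a circuit for $\Phi(x)=\bigwedge_y\neg\Gamma(x,y)$ from $2^{\nu-k}$ copies of $\Gamma$. Push the negations to the inputs, which at most doubles the size, and write the constants as $x_1\wedge\neg x_1$ and $x_1\vee\neg x_1$. The result has $\Oh(2^{\nu-k}g)$ AND and OR gates over the $2k$ literals of $x$.

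Let $B$ consist of these literals and gates, and let $A=\{a_x\mid x\in\{0,1\}^k\}$. The list $H$ contains
\begin{itemize}
\item $u\wedge u'\to z$ for each gate $z=u\wedge u'$;
\item $u\to z$ and $u'\to z$ for each gate $z=u\vee u'$;
\item $z\to\false$ for the output gate $z$; and
\item $a_x\to u$ for each $x$ and each literal $u$ that is true under $x$.
\end{itemize}
Forward chaining from $a_x$ derives exactly the literals and gates that are true under $x$. So $a_x$ is free if and only if $\Phi(x)=0$, and exactly $f$ points are free.

Apply the construction with $w=\lceil N/|A|\rceil$. Then $w|A|\le2N$, which gives the bounds on $L$ and on the time. Also $|\T_0|=N+w|A|\le2^{k+1}w$. If $f=0$, Proposition~\ref{prop:gadget} shows that a consistent pruning keeps all internal nodes. In general, it shows that the $w$ internal nodes in the gadget of each free point are redundant. If $\eps<f/2^{k+1}$, then $fw>\eps|\T_0|$, so $\T_0$ is not $\eps$-irreducible, whatever its leaf labels are. \qed
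\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
For (a) and (b), put $\beta=\eta/8$ and $g=\lceil2^{\beta\nu}\rceil$, and let $\nu$ be large.

(a) Apply Proposition~\ref{prop:circuit} with $k=\lfloor\alpha\nu/(1+\alpha)\rfloor$, and let $\eps=2^{-k}/3$. Since $k\le\alpha(\nu-k)$, we have $\eps\ge L^{-\alpha}/3$. A correct output is smaller than $\T_0$ if and only if $\Gamma$ is satisfiable. As $L=\Oh(2^{\nu/(1+\alpha)}g)$, the total time is
\[ \Oh\bigl(2^{(1-\eta/(1+\alpha))\nu}g^2\bigr)=\Oh\bigl(2^{(1-\eta/2+2\beta)\nu}\bigr)=\Oh\bigl(2^{(1-\beta)\nu}\bigr). \]

(b) Take $k=\lfloor\nu/2\rfloor$. If $\Gamma$ is unsatisfiable, then $f=0$. If it accepts at least a quarter of its inputs, then $f\ge2^k/4$, and so $f/2^{k+1}\ge1/8>\eps$. The size of the output distinguishes the two cases in deterministic time $\Oh(2^{(1-\eta/2)\nu}g^2)=\Oh(2^{(1-\beta)\nu})$. The theorem of Murray and Williams now applies.

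(c) Take a non-empty family of non-empty subsets of $A$ whose smallest hitting set has size $\tau\ge1$. For each set $\{a_1,\dots,a_j\}$ of the family, add fresh points $z_1,\dots,z_j$ to $B$. Add to $H$ the constraints $a_1\to z_1$, $z_{i-1}\wedge a_i\to z_i$ for $1<i\le j$, and $z_j\to\false$. As $M$ ranges over the models of $H$, the set $A\setminus M$ ranges over exactly the hitting sets. Choose $w=N$. By Proposition~\ref{prop:gadget}, the smallest consistent pruning has size $N(1+\tau)$. A consistent pruning at most $\kappa$ times as large yields a hitting set of size at most $\kappa(1+\tau)\le2\kappa\tau$. \qed
\end{proof}

The same instances explain the two ways in which our learner gives up the exactness of~\cite{source}. First, a point of $A$ is forced to be false exactly when it is not free. So computing all forced-false points even once decides whether $f=0$.

Second, suppose that a learner follows $\T_0$ breadth-first, and labels a node whenever some label is consistent with the labels given so far. It visits the roots of all gadgets before any leaf in $B$. Until it meets the gadget of a free point, it only assigns labels that the sample forces, and it then turns that gadget into a leaf. So its tree is smaller than $\T_0$ exactly when $f>0$.

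Hence an $\Oh(L^{2-\eta})$ algorithm for either task would have the consequence stated in Theorem~\ref{thm:lower}(a).

\end{document}
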